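\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fid}{Fid}
\def\E{\mathbb{E}}
\def\>{\rangle}
\def\<{\langle}

\begin{document}

\title{The Cost of Real Gates in Tree Tensor Quantum Neural Networks on Real Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree tensor quantum neural networks (QNNs) are often built from real gates because the data are real. We prove that this choice can cost an exponential factor in bond dimension. We construct a binary classification task on real, amplitude-encoded $n$-qubit inputs that a complex tree network with six-qubit wires solves without error from one copy. For every real network on the same tree with $q$-qubit wires, the mean outputs on the two classes differ by at most $O(2^{-\gamma n/q})$, where $\gamma>0$ is an absolute constant. The bound allows arbitrary real gates and ancillas, extends to one-dimensional convolutional networks, and is optimal up to the value of $\gamma$. For the tree tensor QNN of Zhang, Hsieh, Liu and Tao, replacing half of the first-layer $R_Y$ gates by $R_X$ gates preserves the gradient guarantee and already solves a real task for which real networks on that tree need $\Theta(\log n)$-qubit wires.
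\end{abstract}

\section{Introduction}

Quantum neural networks classify a quantum state by applying a parameterized circuit and measuring a simple observable. Deep random circuits are hard to train because their gradients are exponentially small \cite{mcclean}. Hierarchical circuits, which repeatedly merge neighbouring registers and discard part of the result, are a standard alternative \cite{grant,huggins,cong}.

Zhang, Hsieh, Liu and Tao \cite{zhang} gave one of the first gradient guarantees for such a circuit. Their tree tensor QNN (TT-QNN) is a balanced binary tree of CNOT gates and $R_Y$ rotations. With uniformly random angles it satisfies
\begin{equation}\label{eq:zhang}
\E_{\theta}\|\nabla_\theta f\|^2\ \ge\ \frac{1+\log n}{2n}\,\alpha(\rho),
\qquad \alpha(\rho)=\Tr[X_1\rho]^2+\Tr[Z_1\rho]^2 .
\end{equation}
All of its gates are real matrices. The authors exclude $R_X$ and $R_Z$ on the ground that classical data are real vectors, and they report that adding these gates lowers the accuracy on MNIST \cite[Section~3.2 and Appendix~A.4]{zhang}.

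We ask how far this model can be improved while it stays real. One may allow arbitrary orthogonal gates, ancillas, wider wires and convolution layers. It is natural to expect that such a network can match any complex one on real data, since one extra qubit turns any quantum circuit into a real circuit \cite{rudolph}. However, that qubit fixes a convention for the sign of $i$, and it has to visit every gate. Separate branches of a tree cannot agree on the sign before they compress their inputs. We show that in the worst case a real network can do little better than let the branches guess.

\begin{theorem}[Informal]\label{thm:informal}
For every power of two $n\ge8$ there is an explicit binary classification task on real $n$-qubit states that a complex tree network with six-qubit wires solves without error. Consider real one-dimensional hierarchical networks that act on one copy of the input, with $q$-qubit wires and $c\ge0$ convolution layers per level. For $8\le q\le n$, the largest difference $\Delta^*$ between their mean outputs on the two classes satisfies
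\[
2^{-\frac{2n}{(c+1)q}}\ \le\ \Delta^*\ \le\ 152\cdot 2^{-\frac{\gamma n}{(c+1)q}},
\]
where $\gamma>0$ is an absolute constant.
\end{theorem}

A real network on the balanced tree therefore needs bond dimension $2^{\Omega(n)}$ to gain a constant advantage, where bond dimension $64$ is enough for a complex one. We make three contributions.
\begin{itemize}
\item We prove the upper bound on $\Delta^*$, and a similar bound for every order-preserving binary tree of small depth. Every sample of the task has $\alpha=1$, so \eqref{eq:zhang} holds in its strongest form. Nevertheless, no parameters of the TT-QNN beat a constant predictor by more than $2^{-\Omega(n)}$ in population loss.
\item We give a real simulation of every complex tree network whose loss of signal matches this bound up to the constant in the exponent.
\item We separate real from complex gates on the circuit of Ref.~\cite{zhang} itself. With $R_X$ gates in half of its first layer, that circuit still obeys \eqref{eq:zhang}. It also solves a real task for which real networks on the same tree need wires of $\Theta(\log n)$ qubits.
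\end{itemize}
Our tasks are synthetic, and the results concern what the networks can express. We do not claim that gradient descent finds the complex classifiers, and the results do not conflict with the experiments of Ref.~\cite{zhang}.

Section~\ref{sec:pre} fixes notation and reviews earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} derives their consequences for the loss and the number of measurements. Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and Basic Facts}

Logarithms have base two, and $n=2^m$. We write $\bar A$ for the entrywise conjugate of $A$ in the computational basis and $\|A\|$ for its operator norm. The symbol $\tr$ denotes the trace divided by the dimension, and $\tr_S=2^{-|S|}\Tr_S$ is the normalized partial trace over a set $S$ of qubits. The Pauli matrices are $X,Y,Z$, and $R_P(\theta)=e^{-i\theta P}$. Conjugation exchanges the projectors $\pi_\pm=(I\pm Y)/2$.

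A channel is \emph{real} if it has real Kraus operators, and hence a real Stinespring isometry. The conjugate of a channel $\Phi$ is the channel $\bar\Phi$ with conjugated Kraus operators. If $\Phi=\bar\Phi$, then its Choi matrix is real and has a real eigenbasis, so $\Phi$ is real.

We use two standard facts. First, the fidelity $\Fid(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is multiplicative under tensor products. By Uhlmann's theorem \cite{uhlmann}, pure states $\psi,\phi$ of a system $AB$ satisfy
\begin{equation}\label{eq:uhlmann}
\Fid(\psi_A,\phi_A)=\max_W|\<\psi|I_A\otimes W|\phi\>|,
\end{equation}
where $W$ ranges over the unitaries, or equivalently the contractions, on $B$. Second, if $K$ consists of at most $Q$ qubits, then every state satisfies
\begin{equation}\label{eq:twirl}
\rho_{KB}\ \le\ 4^{Q}\,\frac{I_K}{\dim K}\otimes\rho_B .
\end{equation}
This follows by averaging $\rho_{KB}$ over conjugation by the Pauli strings on $K$ and keeping only the identity term.

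\subsection{Related Works}

The gradient analysis of Ref.~\cite{zhang} has been complemented by results for convolutional and other tensor network circuits \cite{pesah,zhao,cervero}, and for general circuits of Clifford gates and Pauli rotations \cite{letcher}. Real and complex hierarchical classifiers were compared numerically in Ref.~\cite{grant}. Ref.~\cite{glasser} proves that complex tensors can reduce the size of a Born machine by an unbounded amount. That result concerns the exact representation of a distribution by a pure matrix product state, with no discarded qubits.

Known real simulations use a global extra qubit \cite{rudolph}, a reference state shared in advance \cite{mckague}, or a special encoding of the input \cite{vasconcelos}. A tree that receives one copy of an unknown state has none of these resources.

Several separations between real and complex quantum theory are known. The closest to our setting is due to Wu et al.~\cite{wu}. The real states $(I\pm Y\otimes Y)/4$ can be distinguished by complex local measurements and classical communication, but not by real ones. This separation disappears once a single qubit may be sent, since $Y\otimes Y$ is real. Elliott \cite{elliott} gives a one-way communication task with classical inputs in which complex messages can be smaller than real ones. In that setting the standard encoding limits the difference to one qubit. For Bell experiments with independent sources, Renou et al.~\cite{renou} proved a separation, and Sarkar et al.~\cite{sarkar} obtained a ratio that grows linearly with the number of parties. Further separations for quantum networks are reported in Ref.~\cite{tight}. Our bounds concern the size of quantum wires. To our knowledge, no earlier result separates constant width for complex networks from linear width for real ones.

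That incompatible measurements obstruct the compression of a state is known from Refs.~\cite{ballester,bluhm}. We apply this idea to a measurement and its conjugate. We quantify it by the moment method, which compares traces of random words with return probabilities on a group \cite{kesten}, as in the study of quantum expanders \cite{hastings}.

\section{Real and Complex Quantum Neural Networks}\label{sec:main}

We define the networks and tasks in Section~\ref{sec:model}. Section~\ref{sec:sep} gives the main separation and the matching simulation. Section~\ref{sec:ttx} treats the circuit of Ref.~\cite{zhang}.

\subsection{Hierarchical Networks and Classification Tasks}\label{sec:model}

A \emph{$(q,c)$-network} has levels $l=0,\dots,m$. Level $l$ consists of $n/2^l$ registers on a ring, and the registers of level $0$ are the input qubits in their given order. Stage $l$ maps level $l$ to level $l+1$ in two steps.
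\begin{enumerate}
\item It applies $c$ convolution layers. Each layer applies channels to disjoint pairs of neighbouring registers.
\item For each $i$, a pooling channel maps registers $2i-1$ and $2i$ to register $i$ of the next level.
\end{enumerate}
Every register holds at most $q$ qubits, including any classical data. We call $q$ the \emph{width}, so that $2^q$ is the bond dimension. The channels, which we also call gates, are otherwise arbitrary. A two-outcome measurement of the last register accepts with probability $f(\rho)=\Tr[F\rho]$, where $0\le F\le I$. The network is \emph{real} if its gates and its measurement are real. In that case $F$ is real and symmetric.

A \emph{tree network} is a $(q,0)$-network. In the TT-QNN, each pooling gate is a CNOT whose target is the left qubit, which is kept. An $R_Y$ gate acts on every input qubit and on the target after every CNOT. It is thus a real $(1,0)$-network. One-dimensional quantum convolutional networks \cite{cong} correspond to constant $q$ and $c$. We also consider \emph{ordered tree networks of depth $d$}. These consist of pooling gates arranged in any binary tree whose leaves, from left to right, are the qubits $1,\dots,n$, with at most $d$ gates on each path.

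A \emph{task} is a pair of mutually orthogonal real projectors $\Pi_0,\Pi_1$ of the same nonzero rank. A sample consists of a uniform label $y\in\{0,1\}$ and a uniformly random real unit vector $x$ in the range of $\Pi_y$. The network receives the exact amplitude encoding $|x\>$, and we write $f(x)=f(|x\>\<x|)$. Its \emph{gap} is
\begin{equation}\label{eq:gap}
\Delta(f)=\E[f(x)\mid y=1]-\E[f(x)\mid y=0]=\frac{\tr[F(\Pi_1-\Pi_0)]}{\tr\Pi_1}.
\end{equation}
The network \emph{solves} the task if $f(x)=y$ for every sample.

\subsection{The Separation and a Matching Simulation}\label{sec:sep}

Let $n\ge8$. Divide a chain of $n/4$ qubits into two-qubit \emph{cells} $(a_i,b_i)$, and call each pair $(b_i,a_{i+1})$ a \emph{link}. Let $G$ apply to every cell the permutation
\[
|a,b\>\mapsto|b,a\oplus b\>,
\]
which has order three. Let $R$ apply to every link a CNOT with control $b_i$ and target $a_{i+1}$. Let $C$ apply instead its square root $\frac{1+i}2I+\frac{1-i}2\mathrm{CNOT}$, so that $C^2=R$ and $\bar C=C^{-1}$. With $\omega=e^{2\pi i/3}$, define
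\begin{equation}\label{eq:U}
U=CGC^{-1},\qquad P_y=\tfrac13\big(I+\omega^{-(y+1)}U+\omega^{y+1}U^{-1}\big).
\end{equation}
Then $P_y$ projects onto the eigenspace of $U$ with eigenvalue $\omega^{y+1}$. We make these projectors real with a variant of the flag encoding of Ref.~\cite{mckague}:
\begin{equation}\label{eq:task1}
\Pi_y=|0\>\<0|\otimes\big(\pi_+\otimes I\otimes P_y\otimes\bar P_y+\pi_-\otimes I\otimes\bar P_y\otimes P_y\big).
\end{equation}
Here qubit $2$ is the flag, $I$ acts on qubits $3,\dots,n/2$, and the last two quarters of the input are two chains.

\begin{theorem}\label{thm:main}
Let $n\ge8$ be a power of two and let $\gamma=2^{-22}$. The task \eqref{eq:task1} is solved by a complex tree network of width $6$. Every real $(q,c)$-network satisfies
\begin{equation}\label{eq:main}
|\Delta(f)|\le152\cdot2^{-\frac{\gamma n}{(c+1)q}}.
\end{equation}
Every real ordered tree network of width $q$ and depth $d$ satisfies $|\Delta(f)|\le152\cdot2^{-\gamma n/(dq)}$.
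\end{theorem}

We have not optimized the constants. The next theorem shows that the form of the exponent in \eqref{eq:main} cannot be improved for any task that a complex tree network of constant width solves.

\begin{theorem}\label{thm:sim}
Let $f$ be the output of a complex tree network of width $q_0\ge1$. For all $c\ge0$ and $q_0+2\le q\le n$, there are a real $(q,c)$-network with output $f'$ and a number $\kappa\ge2^{-\frac{2n}{(c+1)q}}$ such that
\[
f'(\rho)-\tfrac12=\kappa\big(f(\rho)-\tfrac12\big)\qquad\text{for every real state }\rho .
\]
\end{theorem}

These theorems are proved in Appendices~\ref{app:main} and~\ref{app:sim}. Together they give Theorem~\ref{thm:informal}.

The idea behind \eqref{eq:main} is as follows. The label is a sum of contributions from all cells, so every block of the chain must pass on its share of the eigenvalue of $U$. A real channel that preserves this information preserves the same information about $\bar U$. Although $U$ and $\bar U$ each have only three eigenvalues, their short words behave like elements of the free product $\mathbb Z_3*\mathbb Z_3$, which has exponential growth. A block that is much longer than its outgoing wires cannot preserve both. It loses a constant fraction of the signal, and these losses multiply over the blocks.

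The depth in the last statement of Theorem~\ref{thm:main} cannot be omitted. If all gates lie along one path, a single extra qubit can follow that path, and the simulation of Ref.~\cite{rudolph} applies. In particular, the step controlled architecture of Ref.~\cite{zhang} admits no such separation.

\subsection{The Tree Tensor QNN with $R_X$ Gates}\label{sec:ttx}

Let TT$_X$ denote the TT-QNN in which the first-layer gates on qubits $n/2+1,\dots,n$ are $R_X$ rather than $R_Y$ rotations. It has width one and $2n-1$ parameters.

Let $M$ be the largest power of two not exceeding $n^{1/5}$. On the second half of the input, define
\[
O_j=\big(e^{ij\pi X/M}Z\big)^{\otimes n/2},\qquad T=\big(e^{2\pi iX/M}\big)^{\otimes n/2},\qquad \Lambda=\frac1M\sum_{j=0}^{M-1}T^j .
\]
Our second task, a relative of the modular-sum problem of Ref.~\cite{buhrman}, is
\begin{equation}\label{eq:task2}
\Pi_y=|0\>\<0|\otimes\tfrac12\big(I\otimes\Lambda+(2y-1)\,Z^{\otimes(n/2-1)}\otimes\Lambda O_1\big).
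\end{equation}

\begin{theorem}\label{thm:ttx}
For every sufficiently large power of two $n$, Eq.~\eqref{eq:task2} defines a task, and the following hold.
\begin{enumerate}
\item[(i)] TT$_X$ satisfies \eqref{eq:zhang} for every input state, and it solves the task at an explicit parameter value.
\item[(ii)] Every real $(q,c)$-network with $(c+1)q\le\frac1{40}\log n$ has $|\Delta(f)|\le8n^{1/5}\,2^{-n^{1/5}/24}$.
\item[(iii)] A real tree network of width at most $\frac15\log n+2$ solves the task.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ttx}. Here the measured observable and its conjugate generate a dihedral group. Its slow growth is the reason why the required width is only logarithmic.

\section{Application: Loss and Measurement Cost in Binary Classification}\label{sec:app}

The classifier of Ref.~\cite{zhang} is trained on a square loss with a bias $b$, and it predicts by averaging repeated measurements. Our bound applies to both steps, for any training algorithm and any amount of training data.

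\begin{corollary}\label{cor}
Consider the task \eqref{eq:task1}, and put $\varepsilon=2^{-\gamma n/((c+1)q)}$.
\begin{enumerate}
\item[(i)] Every real $(q,c)$-network and every bias $b$ have population loss $\E(f(x)+b-y)^2\ge\frac14-76\varepsilon$.
\item[(ii)] Suppose that a rule predicts the label of a fresh sample from the outcomes of $s$ runs. Each run applies an adaptively chosen real $(q,c)$-network to a new copy of $|x\>$. Then the rule is correct with probability at most $\frac12+84s\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mu_y=\E[f(x)\mid y]$. By Jensen's inequality the loss is at least
\[
\tfrac12\big[(\mu_0+b)^2+(\mu_1+b-1)^2\big]\ge\tfrac14(1-\Delta)^2\ge\tfrac14-\tfrac12\Delta ,
\]
which gives (i).

For (ii), the projectors have rank $N\ge2^{n-5}$ by \eqref{eq:rank} below. A uniform unit vector $x\in\mathbb R^N$ and a real symmetric matrix $A$ satisfy
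\[
\E(x^{\mathsf T}Ax)^2=\frac{(\Tr A)^2+2\Tr A^2}{N(N+2)} .
\]
Hence the variance of $f(x)$ within each class is at most $2/N$. With $\mu=(\mu_0+\mu_1)/2$, every fixed network obeys $\E|f(x)-\mu|\le76\varepsilon+2^{3-n/2}\le84\varepsilon$.

Compare the rule with a process in which each chosen network accepts with its probability $\mu$, regardless of the sample. That process is independent of $(x,y)$, so it is correct with probability $\frac12$. Couple the two processes by using the same uniform random number to decide each outcome. They first differ at any given run with probability at most $84\varepsilon$, and a union bound completes the proof.
\end{proof}

A constant predictor has loss $\frac14$, while the complex network has loss zero. Conversely, for $8\le q\le n$, Theorem~\ref{thm:sim} and a majority vote give accuracy $2/3$ from $O(2^{4n/((c+1)q)})$ runs. For fixed $c$, real networks therefore classify this task with polynomially many measurements if and only if their width is $\Omega(n/\log n)$.

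\section{Conclusions}\label{sec:con}

We have determined, up to the constant in the exponent, how much signal a real hierarchical QNN can lose against a complex tree of constant width on real data. More general real gates, ancillas and a bounded number of convolution layers do not remove the loss at any sublinear width. The restriction to real gates is also not needed for the gradient guarantee of Ref.~\cite{zhang}.

Three questions remain open. We do not know whether a complex tree of width one can force linear real width. Our model counts classical wires towards the width, so it does not cover the classical processing of all discarded qubits. It also does not cover gates that act jointly on several copies of a sample.

\appendix

\bigskip
\noindent Appendix~\ref{app:tech} proves a general bound for real circuits. Appendices~\ref{app:main}, \ref{app:sim} and~\ref{app:ttx} prove Theorems~\ref{thm:main}, \ref{thm:sim} and~\ref{thm:ttx}, in that order.

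\section{Technical Lemmas}\label{app:tech}

An \emph{initial part} $\mathcal V$ of a network is a set of gates that contains all predecessors of its members. Let $S$ be a set of input qubits. Its \emph{cone} is the set of gates of $\mathcal V$ that can be reached from $S$ along directed paths. Its \emph{past} $\widehat S$ consists of the input qubits from which its cone can be reached, together with all qubits within distance $3$ of $S$. We call $S_1,\dots,S_k$ \emph{$Q$-isolated} if, for some initial part $\mathcal V$,
\begin{itemize}
\item the pasts $\widehat S_1,\dots,\widehat S_k$ are pairwise disjoint, and
\item for each $t$, the output wires of $\mathcal V$ that can be reached from $S_t$ carry at most $Q$ qubits in total.
\end{itemize}

Let $U$ be a unitary on the input qubits. Let $W$ be a unitary on the qubits outside $S$ and an arbitrary finite-dimensional auxiliary system. Draw $A_1,\dots,A_\ell$ independently and uniformly from the list $WU$, $\bar W\bar U$, $(WU)^{-1}$, $(\bar W\bar U)^{-1}$, and define
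\begin{equation}\label{eq:eta}
\eta_\ell(U,S)=\sup_W\ \E\,\big\|\tr_S(A_1\cdots A_\ell)\big\| .
\end{equation}

\begin{lemma}\label{lem:key}
Let $J$ be an interval of input qubits. Let $U$ be a product of commuting unitaries, each acting on at most four consecutive qubits of $J$. Let $B$ be a contraction on the qubits outside $J$. Suppose that $S_1,\dots,S_k\subseteq J$ are $Q$-isolated in a real network with acceptance operator $F$. Then for every even $\ell\ge2$,
\[
\big|\tr[F(U\otimes B)]\big|\le\prod_{t=1}^k\big(4^Q\,\eta_\ell(U,S_t)\big)^{1/\ell}.
\]
The same bound holds with $U^{-1}$, $\bar U$ or $\bar U^{-1}$ in place of $U$ on the left.
\end{lemma}

\begin{proof}
Since $F$ is real and symmetric, the last sentence follows from the first claim by taking adjoints and conjugates.

Replace each gate of $\mathcal V$ by a real isometry with its own environment. Apply these isometries to the second half of $2^{-n/2}\sum_z|z\>|z\>$, and call the resulting real unit vector $\psi$. From now on, sets of input qubits refer to their reference copies in the first half, and $U$ and $B$ act on these copies. Let $F'$ be the acceptance operator of the rest of the network, which acts on the output wires of $\mathcal V$. As $F=F^{\mathsf T}$,
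\[
\tr[F(U\otimes B)]=\<\psi|U\otimes B\otimes F'|\psi\> .
\]
Let $E_t$ be the environments of the cone of $S_t$, and let $K_t$ be the output wires of $\mathcal V$ reachable from $S_t$. The state $\psi$ has two properties.
\begin{enumerate}
\item[(a)] Its marginal on $\bigcup_t\widehat S_tE_t$ is a product over $t$. Indeed, gates that neither belong to nor precede a cone cancel in the partial trace. The remaining gates form $k$ disjoint circuits, because the pasts are disjoint.
\item[(b)] After $E_tK_t$ is traced out, $S_t$ is maximally mixed and independent of the remaining systems. Indeed, tracing out all outputs of the cone is the same as tracing out its inputs, and no other gate touches the partners of $S_t$.
\end{enumerate}

\emph{Reduction to one block.} Let $U_t$ be the product of the factors of $U$ whose support meets $S_t$. It acts inside $\widehat S_t$. Write $U=U_{\mathrm{out}}\prod_tU_t$ and $\phi=\prod_tU_t\,\psi$. The contraction $U_{\mathrm{out}}\otimes B\otimes F'$ acts trivially on $\Omega=\bigcup_tS_tE_t$. By \eqref{eq:uhlmann} and (a),
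\[
\big|\tr[F(U\otimes B)]\big|\le\Fid(\psi_\Omega,\phi_\Omega)=\prod_{t=1}^k\beta_t,\qquad
\beta_t=\Fid\big(\psi_{S_tE_t},(U_t\psi)_{S_tE_t}\big).
\]

\emph{The bound for one block.} Fix $t$. The unitary $UU_t^{-1}$ acts trivially on $S_tE_t$. Hence \eqref{eq:uhlmann} provides a unitary $W$ on the complement of $S_tE_t$ such that $A=WU$ satisfies $\<\psi|A|\psi\>=\beta_t$. Since $\psi$ is real, also $\<\psi|\bar A|\psi\>=\beta_t$. The Hermitian operator
\[
H=\tfrac14\big(A+\bar A+A^{-1}+\bar A^{-1}\big)
\]
therefore has expectation $\beta_t$, and Jensen's inequality gives $\beta_t^\ell\le\<\psi|H^\ell|\psi\>$.

The operator $H^\ell$ is positive semidefinite and acts trivially on $E_t$. Apply \eqref{eq:twirl} to $K_t$ and then use (b). This shows that the marginal of $\psi$ outside $E_t$ is at most $4^Q\,2^{-|S_t|}I_{S_t}\otimes\sigma$ for some state $\sigma$. Since $H^\ell=\E[A_1\cdots A_\ell]$, we obtain
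\[
\beta_t^\ell\le4^Q\,\Tr\big[\tr_{S_t}(H^\ell)\,\sigma\big]\le4^Q\,\eta_\ell(U,S_t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:geom}
Consider a $(q,c)$-network, and let $D=(c+1)2^h\ge2$ with $h\ge0$ an integer. Take $k\ge1$ disjoint windows of $6D$ consecutive input qubits. In each window take an interval $S_t$ of $D$ qubits, with at least $2D$ qubits of the window on either side. Then $S_1,\dots,S_k$ are $3(c+1)q$-isolated.
\end{lemma}

\begin{proof}
Since $6D\le n$, we have $h<m$. Let $\mathcal V$ consist of the stages $0,\dots,h-1$. Give register $i$ of level $l$ the position $i2^l$ modulo $n$. A gate of stage $l$ joins wires at distance at most $2^l$. Along a directed path in $\mathcal V$, the position therefore changes by at most $(c+1)\sum_{l<h}2^l<D$.

Thus every wire reachable from $S_t$ is at distance less than $D$ from $S_t$. Every qubit of $\widehat S_t$ is then at distance less than $2D$ from $S_t$, so it lies in the same window. The reachable registers of level $h$ sit at multiples of $2^h$ among at most $3D$ consecutive positions. There are at most $3(c+1)$ of them.
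\end{proof}

\section{The Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The complex network.} To measure $U$ on a chain, one applies $C^{-1}$, measures the eigenvalue $\omega^{e_i}$ of the permutation on each cell, and adds the exponents $e_i$ modulo $3$.

A tree can do this as follows. A register that covers an interval of cells stores the first cell, the last cell, and the sum of the exponents of the cells between them. This takes at most six qubits. A pooling gate applies the factor of $C^{-1}$ on the link between its two children. It then measures the cells that have become interior and updates the sum. The gate that completes a chain also measures the end cells. Every cell is thus measured after all link gates that touch it.

The first half of the tree passes on the flag, and the second half passes on the two sums. The root measures $Y$ on the flag. It selects the first chain on outcome $+$ and the second on outcome $-$, and accepts if the selected sum is $2$. On the flag and the two chains, the acceptance operator is
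\[
F=\pi_+\otimes P_1\otimes I+\pi_-\otimes I\otimes P_1 .
\]
Hence $F\Pi_y=y\Pi_y$, and the network solves the task.

\emph{Real networks.} The permutation on a cell fixes one of its four basis states, so $\tr U=4^{-n/8}$. Therefore
\begin{equation}\label{eq:rank}
\tr P_y=\tfrac13(1-4^{-n/8})\ge\tfrac14,\qquad \tr\Pi_y=\tfrac12(\tr P_y)^2\ge\tfrac1{32}.
\end{equation}
We have $P_1-P_0=\frac i{\sqrt3}(U-U^{-1})$ and
\[
P_1\otimes\bar P_1-P_0\otimes\bar P_0=(P_1-P_0)\otimes\bar P_1+P_0\otimes(\bar P_1-\bar P_0).
\]
So $\Pi_1-\Pi_0$ is a sum of eight terms $\pm\frac i{\sqrt3}U'\otimes B$. In each term, $U'\in\{U^{\pm1},\bar U^{\pm1}\}$ acts on one chain and $B$ is a contraction on the other qubits. Conjugating the cell permutations by $C$ writes $U$ as a product of commuting unitaries on at most four consecutive qubits each. Thus Lemma~\ref{lem:key} applies to every term.

Suppose that each chain contains a $Q$-isolated family of $k$ sets, each a union of at least $300Q$ consecutive links. Take $\ell=96Q$, so that $300Q\ge3\ell+1$. By Lemma~\ref{lem:free} below, each factor in Lemma~\ref{lem:key} is at most
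\[
\big(2^{2Q+1}\,2^{-\ell/16}\big)^{1/\ell}\le2^{3Q/\ell-1/16}=2^{-1/32}.
\]
Together with \eqref{eq:gap} and \eqref{eq:rank}, this gives
\begin{equation}\label{eq:k}
|\Delta(f)|\le32\cdot\frac8{\sqrt3}\cdot2^{-k/32}\le148\cdot2^{-k/32}.
\end{equation}
This bound is also true for $k=0$. It remains to find the isolated sets.

For a $(q,c)$-network, choose $h$ with $2^{11}q\le2^h<2^{12}q$. Put $D=(c+1)2^h$ and $Q=3(c+1)q$. A chain contains $k=\lfloor n/(24D)\rfloor$ disjoint windows. In each of them, the interval of Lemma~\ref{lem:geom} can be chosen as a union of $D/2\ge300Q$ links. Since $32\cdot24\cdot2^{12}<2^{22}$ and $148\cdot2^{1/32}<152$, Eq.~\eqref{eq:k} implies \eqref{eq:main}.

For an ordered tree network of depth $d$, we may assume $n/4\ge610q$, since otherwise the claimed bound exceeds one. Fix a chain, and call a gate \emph{heavy} if at least $610q$ qubits of the chain lie below it. Let $k'$ be the number of heavy gates with no heavy child. There are at most $k'd$ heavy gates. Every qubit of the chain belongs to a non-heavy child subtree of a heavy gate. Hence $n/4\le1220\,q\,k'd$.

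Let $\mathcal V$ consist of the $k'$ disjoint minimal heavy subtrees. Each of them covers an interval of the chain that contains $300q$ consecutive links with three spare qubits on either side. These sets of links are $q$-isolated. So \eqref{eq:k} holds with some $k\ge n/(4880\,dq)$, which proves the last claim.
\end{proof}

We now prove the estimate on random words used above. The free product in its proof is a special case of the structure of $GL_2$ over a polynomial ring \cite{nagao}, and we verify it directly.

\begin{lemma}\label{lem:free}
Let $U$ be as in \eqref{eq:U}, and let $S$ be a union of $r\ge3\ell+1$ consecutive links. Then $\eta_\ell(U,S)\le2\cdot2^{-\ell/16}$.
\end{lemma}

\begin{proof}
Since $S$ is a union of links, $C$ is a tensor product across $S$ and its complement. Conjugation by $C$ therefore does not change the norm in \eqref{eq:eta}. Using $\bar U=C^{-1}GC$ and $C^2=R=R^{-1}$, we get
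\[
C^{-1}(WU)C=W_1G,\qquad C^{-1}(\bar W\bar U)C=W_2RGR,
\]
where the unitaries $W_1,W_2$ act trivially on $S$. Let $A$ be a product of $\ell$ random letters from these two operators and their inverses. Let $w$ be the corresponding product of $u^{\pm1}$ and $v^{\pm1}$ in the group $\<u,v\mid u^3=v^3=1\>$.

\emph{Step 1: $w$ is rarely trivial.} Let $L$ be the number of letters in the reduced form of a partial product, in which letters $u^{\pm1}$ and $v^{\pm1}$ alternate. If $L>0$, the next letter changes $L$ by $+1,0,-1$ with probabilities $\frac12,\frac14,\frac14$. If $L=0$, it increases $L$. Each letter thus multiplies $\E\,2^{-L/2}$ by at most $\frac14+\frac1{\sqrt2}<2^{-1/16}$. Hence $\Pr[w=1]\le2^{-\ell/16}$.

\emph{Step 2: a faithful matrix representation.} Over $\mathbb F_2[\tau]$, put
\[
g=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad e=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \nu=I+\tau e .
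\]
Since $g^3=\nu^2=I$, the assignment $u\mapsto g$, $v\mapsto\nu g\nu$ defines a homomorphism. Let $\Gamma=\sum_p\Gamma_p\tau^p$ be the image of $w$.

We claim that $w\ne1$ implies $\Gamma\ne I$. This is clear for $w=u^{\pm1}$. Otherwise the reduced form of $w$ contains $j\ge1$ letters $v^{\pm1}$, and
\[
\Gamma=g^{\epsilon_0}\,\nu\, g^{\epsilon_1}\,\nu\cdots\nu\, g^{\epsilon_{2j}},\qquad \epsilon_1,\dots,\epsilon_{2j-1}\in\{\pm1\}.
\]
Both $g$ and $g^{-1}$ have lower left entry $1$, so $eg^{\pm1}e=e$. The coefficient of $\tau^{2j}$ is therefore $g^{\epsilon_0}eg^{\epsilon_{2j}}\ne0$.

\emph{Step 3: nontrivial words have small partial trace.} Number the cells that lie entirely in $S$ by $1,\dots,r-1$. For a basis state $z$ of $S$, let $z_i=(a_i,b_i)^{\mathsf T}\in\mathbb F_2^2$ be the value of cell $i$. The gate $G$ acts as $z_i\mapsto gz_i$, and $R$ acts as $z_i\mapsto z_i+ez_{i-1}$. These are the matrices $g$ and $\nu$, with $\tau$ read as the shift by one cell.

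Apply the factors $G^{\pm1},R,W_1^{\pm1},W_2^{\pm1}$ of $A$ one at a time to $|z\>$, with an arbitrary state outside $S$. Suppose that $j$ copies of $R$ have been applied so far. Then each cell $i$ with $j<i\le r-1$ is in the basis state prescribed by the product of the matrices so far. This holds by induction: $W_1$ and $W_2$ do not touch $S$, $G$ acts within cells, and $R$ reads only the cell to the left.

There are at most $2\ell$ copies of $R$, and $\Gamma$ has degree at most $2\ell$. So the block $\<z|A|z\>$, an operator on the complement of $S$, vanishes unless
\begin{equation}\label{eq:fixed}
\sum_{p=0}^{2\ell}(\Gamma-I)_p\,z_{i-p}=0\qquad\text{for all }2\ell<i\le r-1 .
\end{equation}
Suppose that $w\ne1$. Take the least $p_0$ with $(\Gamma-I)_{p_0}\ne0$, and a nonzero row of this coefficient. In that row, equation $i$ involves the cell $i-p_0$ and no later cell. Hence \eqref{eq:fixed} contains $r-1-2\ell\ge\ell$ independent linear equations, and at most a fraction $2^{-\ell}$ of the strings $z$ satisfy it. The operator $\tr_SA$ is the average of the blocks $\<z|A|z\>$, each of norm at most one. Thus $\|\tr_SA\|\le2^{-\ell}$.

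Combining this with Step 1 gives $\eta_\ell(U,S)\le2^{-\ell/16}+2^{-\ell}$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:sim}}\label{app:sim}

\begin{proof}
We use the reference qubits of Ref.~\cite{mckague}, but prepare them independently in different parts of the network. Choose $l$ with $2^l\le q-1<2^{l+1}$, so that $1\le l<m$ and $2^l\ge q/2$. Up to level $l$, the pooling gates only concatenate their inputs. Each gate that produces a register of level $l$ also appends a \emph{sign qubit} in the state $I/2=(\pi_++\pi_-)/2$.

Divide the registers of level $l$ into $k=\lceil n/((c+1)2^l)\rceil$ groups of at most $c+1$ consecutive registers. In convolution layer $j$ of stage $l$, measure $Y$ on the sign qubit of the $j$-th register of each group. Reset the sign qubit of the next register in the group, if there is one, to the observed eigenstate. Afterwards each group has one common sign, and the $k$ signs are independent and uniform. No other convolution layers are used.

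From stage $l$ on, each pooling gate measures the two incoming signs and reads the incoming failure bits, if any. If the signs agree and no failure bit is set, it applies the original gate for the sign $+$ and its conjugate for the sign $-$. It then passes on the sign and an unset failure bit. In stage $l$, the original gate means the whole original subtree below that node. In all other cases the gate sets the failure bit and outputs $|0\>$ on its other qubits. The final measurement is the original one or its conjugate, according to the sign. After a failure it is a fair coin.

Conjugation exchanges $\pi_+$ with $\pi_-$ and exchanges each original gate with its conjugate. Every gate above, and the final measurement, therefore equals its own conjugate and is real. The width is at most $\max\{2^l+1,q_0+2\}\le q$.

All signs agree with probability $\kappa=2^{1-k}\ge2^{-2n/((c+1)q)}$, independently of the input. In that event the network accepts with probability $\Tr[F\rho]$ or $\Tr[\bar F\rho]$. Both equal $f(\rho)$ when $\rho$ is real. Hence $f'=\kappa f+(1-\kappa)/2$ on real states.
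\end{proof}

\section{The Proof of Theorem~\ref{thm:ttx}}\label{app:ttx}

\begin{proof}
Each $O_j$ is a Hermitian unitary, and
\[
\bar O_j=O_{-j},\quad O_{j+2M}=O_j,\quad O_jO_{-j}=T^j,\quad T^jO_1=O_{2j+1},\quad T^M=I,\quad \bar T=O_1TO_1=T^{-1}.
\]
So $\Lambda$ is a real projector that commutes with $O_1$, and $\Lambda O_1=\frac1M\sum_{j=0}^{M-1}O_{2j+1}$ is real. It follows that the operators \eqref{eq:task2} are mutually orthogonal real projectors. Since $n/2$ is even,
\begin{equation}\label{eq:rank2}
\tr\Pi_y=\tfrac14\tr\Lambda=\frac1{4M}\sum_{j=0}^{M-1}\cos^{n/2}(2\pi j/M)\ge\frac1{4M}.
\end{equation}

\emph{(i)} Set all $R_Y$ angles to $0$ and all $R_X$ angles to $\pi/(2M)$. In the Heisenberg picture, the CNOT tree maps $Z_1$ to $Z^{\otimes n}$. Since $R_X(\theta)^\dagger ZR_X(\theta)=e^{2i\theta X}Z$, the acceptance operator is $\frac12(I+Z^{\otimes n/2}\otimes O_1)$. This solves the task.

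For the gradient bound we restate the argument of Ref.~\cite{zhang}, which uses only the first wire. Let $\theta_1,\dots,\theta_{m+1}$ be the angles on that wire, and fix all other angles. When $Z_1$ is propagated backwards, each rotation on the first wire either keeps the factor $X_1$ or $Z_1$, with coefficient $\cos2\theta_j$, or exchanges the two, with coefficient $\pm\sin2\theta_j$. Each CNOT on that wire fixes $X_1$ and multiplies $Z_1$ by $Z$ on a new qubit.

Thus $2f-1$ is a linear combination of the $2^{m+1}=2n$ products of these sines and cosines, one for each branch. The products are orthogonal and have mean square $1/(2n)$. The two branches that equal $X_1$ at every CNOT have coefficients $\pm\Tr[X_1\rho]$ and $\pm\Tr[Z_1\rho]$. The operator $\frac12\partial_{\theta_j}$ permutes the products up to sign. Hence
\[
\E(\partial_{\theta_j}f)^2=\E(2f-1)^2\ge\frac{\alpha(\rho)}{2n},
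\]
and summing over $j$ gives \eqref{eq:zhang}.

\emph{(ii)} Let $B=|0\>\<0|\otimes Z^{\otimes(n/2-1)}$. By \eqref{eq:gap} and \eqref{eq:rank2},
\[
|\Delta(f)|\le4M\max_{j\text{ odd}}\big|\tr[F(B\otimes O_j)]\big| .
\]
For large $n$ we have $c+1\le M^2$, so we can choose $h$ with $M^2\le D=(c+1)2^h\le2M^2$. Lemma~\ref{lem:geom} gives $k=\lfloor n/(12D)\rfloor\ge n/(24M^2)-1$ intervals in the second half that are $Q$-isolated with $Q=3(c+1)q$. For large $n$,
\[
2Q+4\le\tfrac3{20}\log n+4\le\tfrac15\log n-1\le\log M,
\]
so $4^Q\cdot8/M\le\frac12$. Lemma~\ref{lem:key} with $\ell=M^2$ and Lemma~\ref{lem:dihedral} below now give
\[
|\Delta(f)|\le4M\,2^{-k/M^2}\le8M\,2^{-n/(24M^4)}\le8n^{1/5}\,2^{-n^{1/5}/24}.
\]

\emph{(iii)} Run the CNOT tree with no rotations, and measure $X$ on each qubit discarded inside the second half. Each outcome $\sigma=\pm1$ is the value of $X_aX_b$, where $a$ and $b$ are the first qubits of the two merged intervals. A register whose interval starts at qubit $a$ also stores the value of $w=X_a\sum_iX_i$ modulo $2M$, where $i$ runs over the interval. This value is $1$ at a leaf, and it is updated by $w=w_{\mathrm{left}}+\sigma w_{\mathrm{right}}$.

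The last qubit yields the value of $Z^{\otimes n}$, which commutes with all these measurements. For the whole second half, $w$ is a multiple of $M$ on the range of $\Lambda$, and there $O_1=(-1)^{w/M}Z^{\otimes n/2}$. Accepting when $(-1)^{w/M}Z^{\otimes n}=1$ therefore solves the task. All gates are real, and the width is $\log M+2$.
\end{proof}

\begin{lemma}\label{lem:dihedral}
Let $M\ge4$ be a power of two and let $j$ be odd. Let $S$ be a set of at least $M^2$ qubits in the second half of the input. Then $\eta_{M^2}(O_j,S)\le8/M$.
\end{lemma}

\begin{proof}
Each letter in \eqref{eq:eta} is a tensor product of unitaries across $S$ and its complement. Its factor on $S$ is that of $O_j$ or of $O_{-j}$, with equal probability. Group the $M^2$ letters into consecutive pairs. On $S$, their product acts as $T^{j\xi}$, where $\xi$ is a sum of $M^2/2$ independent steps equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Hence
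\[
\eta_{M^2}(O_j,S)=\E\,|\cos(2\pi j\xi/M)|^{|S|}.
\]
The inequality $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$ gives
\[
\Sigma:=\sum_{b\bmod M}|\cos(\pi b/M)|^{M^2}\le\sum_{b\in\mathbb Z}e^{-\pi^2b^2/2}<2 .
\]
One step has characteristic function $\cos^2(\pi b/M)$ at frequency $2\pi b/M$. By Fourier inversion, $\Pr[\xi\equiv a\bmod M]\le\Sigma/M$ for every $a$. Since $j$ is odd, the map $a\mapsto2ja$ is two-to-one onto its image modulo $M$. Therefore
\[
\eta_{M^2}(O_j,S)\le\frac\Sigma M\sum_{a\bmod M}|\cos(2\pi ja/M)|^{M^2}\le\frac{2\Sigma^2}M\le\frac8M.\qedhere
\]
\end{proof}

\end{document}
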